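# ADAPTED WEIGHTED SUMS AND THE FULL SET OF GENERALIZED EFFICIENT SOLUTIONS TO A CLASS OF VECTOR OPTIMIZATION PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider constrained vector optimization problems for nonlinear operator equations, with an objective $I$ that need not be semicontinuous, convex or bounded. Kogut, Manzo and Nechay stated that limits of minimizers of penalized weighted sums are generalized efficient solutions. We show that in $L^p$, $1<p<\infty$, this inclusion can fail for every weight, and we prove an equality for a modified scheme. We keep their assumptions on the control object. We suppose that the state space is separable, the constraint is stable, the objective space is separable and reflexive with a normal cone, and $I$ is bounded below. Each scalar problem also penalizes finitely many prescribed linear tests of an inequality $I\le r$. After an arbitrarily small perturbation of the weight, the same for all feasible reference points $r$, the limits of approximate minimizers are exactly the generalized solutions, defined through the weak closure of the graph of $I$. If the cone has no bounded base, the perturbation has to depend on the problem. Versions for other spaces and cones hold under two conditions on the image of $I$.

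*Key words and phrases:* vector optimization, generalized efficient solution, penalization, scalarization, weak closure.

*Mathematics Subject Classification.* Primary 46B40, 49J45. Secondary 90C29, 90C48.

## 1. INTRODUCTION

Our aim is to recover, from scalar penalized problems, all generalized solutions of an optimal control problem whose objective $I$ takes values in a Banach space $Z$ ordered by a cone $\Lambda$. Without lower semicontinuity, efficient values need not be attained. Kogut, Manzo and Nechay [16] therefore consider the minimal points of the weak closure of the image. They call an admissible pair a generalized solution if such a point is approached there. Their main result [16, Theorem 7.5] is the inclusion

$$w\text{-}\limsup_{\varepsilon\to0}\ \operatorname{Argmin}\big[\mathrm{sc}_w\langle\lambda,I\rangle+\varepsilon^{-1}P\big]\subseteq \mathrm{GenSol}.\tag{1.1}$$

Here $\lambda$ is a strictly positive functional, $P$ penalizes the inequality constraint, and $I$ has a weakened semicontinuity property (A6). Related scalarizations are studied in [15, 17].

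This statement has three limitations. It gives only one inclusion, and weighted sums miss efficient points of nonconvex sets even in the plane. Under (A6), a generalized solution approached by admissible pairs is already an ordinary solution. Finally, the proof derives weak compactness of a sequence of values from a bound on one weighted sum, and this step fails. In Example 6.1, (1.1) is false for every $\lambda$.

The difficulty is visible in $Z=\ell^2$ with its usual order. Put $I(0)=2e_1$ and $I(1/k)=\sqrt k\,e_k$. The origin lies in the weak closure of the image (see [10]). It is the only efficient value, and it is approached at $u=0$, although by no sequence. Now keep only the indices $k=4^j$, $j\ge0$. The image becomes weakly closed, and $u=0$ is no longer a solution in any sense. Yet for $\lambda=(2^{-k})_k$ the minimizing sequences tend to $u=0$ in both problems.

We work with the functionals

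$$J_{n,r}=\langle\lambda,I\rangle+\varepsilon_n^{-1}\Big[P+\max_{1\le k\le n}\langle\tau_k,I-r\rangle_+\Big],\qquad \varepsilon_n\downarrow0,\tag{1.2}$$

where $r\in Z$ is a reference point and the positive functionals $\tau_k$ determine the order. In $L^p$ they may be the integrals over dyadic cubes.

To state the result in its simplest form, assume the hypotheses (A1)–(A5) of [16] with a separable state space. Let $Z$ be separable and reflexive, $\Lambda$ normal, and $I$ bounded below. Assume also the stability condition (B3) of Section 4. It is automatic if $I=+\infty$ off the admissible set, or if the penalty has a jump at zero. Then Theorem 7.5 gives the following.

> For every strictly positive $\lambda^*$ and every such sequence $\{\tau_k\}$ there is one functional $\lambda_0\ge0$ with the following property. For each weight $\lambda=\lambda^*+t\lambda_0$, $t>0$, the limits of approximate minimizers of (1.2), as $r$ runs through the feasible reference points, are exactly the generalized solutions.

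Generalized solutions are defined here by the closure of the graph of $I$, since the sequential ones of [16] may not exist. The theorem characterizes the sequential ones as well. It needs no semicontinuity, convexity or boundedness of $I$, and no interior point or bounded base of $\Lambda$.

The functional $\lambda_0$ depends on the problem, and this cannot be avoided. For normal cones without a bounded base in reflexive spaces, no fixed sequence of scalarizing functions bounded below on $\Lambda$, linear or not, yields only generalized solutions for all problems (Theorem 6.2). Theorem 7.6 replaces the choice of $\lambda_0$ by an explicit supremum.

Several ingredients are classical. Minimizing a weighted sum under the constraint $I\le r$ is the hybrid method of Wendell and Lee [19] and Corley [4]. The use of compact sections goes back at least to Borwein [3], and the final limit passage is monotone $\Gamma$-convergence [5]. The series defining $\lambda_0$ imitates the usual construction of a dominated subsequence in $L^p$.

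Among related results, Huang, Yang and Teo [11] approximate efficient points by solutions of vector penalty problems. In the converse direction they obtain weak efficiency, which presupposes a solid cone. The nonlinear scalarizations of [8, 9, 13] concern efficient points of the image itself. The density theorems discussed in [6] concern weakly compact convex sets, and the nonconvex ones of [7] use a separation property that forces a bounded base. Limits of minimizing sequences for finitely many objectives are studied in [14]. Our new step is to show that, for a possibly unbounded nonconvex image, one additional functional lets a fixed countable family of tests detect the efficient points of the weak closure (Lemmas 7.2 and 7.3). We know of no earlier result of this kind.

Sections 2–4 give the problem, the solution concepts and the hypotheses. Section 5 proves the existence of generalized solutions. Section 6 shows what fixed scalarizations cannot do. Section 7 contains the main theorem, and Section 8 applies it to an elliptic control problem.

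## 2. PROBLEM SETTING AND NOTATION

Let $Y$ be a reflexive Banach space, and let $U$ be the dual of a separable Banach space. Let $Z$ be a Banach space ordered by a closed convex pointed cone $\Lambda\ne\{0\}$. Except in Remark 7.8, $Y$ and $Z$ are separable.

We write $x=(u,y)$. Convergence in $U\times Y$ refers to the $w$-topology, the product of the weak-$*$ topology of $U$ and the weak topology of $Y$.

Given $A:U\times Y\to Y^*$, $F:U\times Y\to Z$, $f\in Y^*$, $U_\partial\subset U$ and $K\subset Y$, put

$$\overline\Xi=\{x\in U_\partial\times K: A(x)=f\},\qquad \Xi=\{x\in\overline\Xi: F(x)\ge0\}.$$

For a mapping $I:\overline\Xi\to Z\cup\{+\infty\}$ the problem is

$$\text{minimize } I(x)\text{ with respect to }\Lambda,\qquad x\in\Xi.\tag{2.1}$$

Let $W=\{x\in\overline\Xi:I(x)\in Z\}$. We always assume that (2.1) is *regular*, meaning that $\Xi\cap W\neq\emptyset$. Scalar expressions involving $I$ equal $+\infty$ off $W$, and $s_+=\max\{s,0\}$.

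The dual cone is denoted by $\Lambda^*$. The set of functionals that are strictly positive on $\Lambda\setminus\{0\}$ is denoted by $\Lambda^\sharp$. It is nonempty because $Z$ is separable (the Krein–Rutman theorem, see [12]). We put

$$\Lambda^\sharp_I=\{\lambda\in\Lambda^\sharp:\ \langle\lambda,I\rangle\text{ is bounded below on }W\}.$$

Fix a lower semicontinuous nonincreasing function $\mu:\mathbb R\to\mathbb R_+$ that vanishes exactly on $[0,\infty)$. As in [16], the penalty is

$$P(x)=\sup\{\mu(\langle\psi,F(x)\rangle):\ \psi\in\Lambda^*,\ \|\psi\|=1\}.$$

## 3. PRELIMINARIES

Let $\mathcal C$ be the weak closure of $I(\Xi\cap W)$, and let

$$\mathrm{Inf}=\{\xi\in\mathcal C:\ \mathcal C\cap(\xi-\Lambda)=\{\xi\}\}.$$

The elements of $\mathcal R=\mathcal C+\Lambda$ are called *feasible reference points*. Every finite value of $I$ on $\Xi$ is one.

Let $\mathcal G$ be the closure of $\{(x,I(x)):x\in\Xi\cap W\}$ in $\overline\Xi\times Z$, where $Z$ has its weak topology. For $r\in Z$ put $\mathcal G_r=\{(x,\xi)\in\mathcal G:\xi\le r\}$.

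**Definition 3.1.** *A pair $x\in\Xi$ is a generalized solution with value $\xi$ if $(x,\xi)\in\mathcal G$ and $\xi\in\mathrm{Inf}$. It is a sequential generalized solution if some sequence $\{x_k\}\subset W$ satisfies $x_k\to x$, $P(x_k)\to0$ and $I(x_k)\rightharpoonup\xi\in\mathrm{Inf}$. These two sets of solutions are denoted by $\mathrm{Gen}$ and $\mathrm{GenSol}$.*

The condition $P(x_k)\to0$ is automatic when $P$ is continuous, or when $I$ is extended by $+\infty$ off $\Xi$ as in [16, Section 3]. In these cases $\mathrm{GenSol}$ is the set introduced in [16, Definition 7.1].

For a function $H$ on $\overline\Xi$, let $\mathrm{sc}_wH$ be its lower semicontinuous envelope, and put

$$\delta\text{-}\operatorname{Argmin}H=\{x:H(x)\le\inf H+\delta\}.$$

The set $w\text{-}\limsup E_n$ consists of the limits of sequences $x_j\in E_{n_j}$ with $n_j\uparrow\infty$.

The cone $\Lambda$ is *normal* if $0\le z\le z'$ implies $\|z\|\le c\|z'\|$ for a fixed $c$. By Krein's theorem (see [2]), there is then a constant $\kappa_0$ such that each $g\in Z^*$ equals $\psi_1-\psi_2$ with $\psi_i\in\Lambda^*$ and $\|\psi_1\|+\|\psi_2\|\le\kappa_0\|g\|$. Thus $h=\psi_1+\psi_2\in\Lambda^*$ satisfies

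$$\|h\|\le\kappa_0\|g\|,\qquad |\langle g,z\rangle|\le\langle h,z\rangle\quad\forall z\in\Lambda.\tag{3.1}$$

The D-property used in [16] requires decreasing sequences with a lower bound to converge weakly. It implies normality. Otherwise there are $0\le z_k\le z_k'$ with $\|z_k'\|=2^{-k}$ and $\|z_k\|\ge k$, and the partial sums of $-\sum z_k$ violate it.

The cone has a *bounded base* if and only if some $\psi\in\Lambda^*$ satisfies $\langle\psi,z\rangle\ge\|z\|$ on $\Lambda$. For $1<p<\infty$, the positive cones of $\ell^p$ and $L^p(0,1)$ are normal and have no bounded base.

**Definition 3.2.** *A sequence $T=\{\tau_k\}\subset\Lambda^*$ is a test sequence if $\Lambda=\{z:\langle\tau_k,z\rangle\ge0\ \forall k\}$. It is dense if its finite nonnegative combinations are norm dense in $\Lambda^*$.*

Any weak-$*$ dense sequence in the unit ball of $\Lambda^*$ is a test sequence. Dense test sequences exist when $Z^*$ is separable. If $Z$ is reflexive, every test sequence is dense. Indeed, separating some $\psi\in\Lambda^*$ from the closed convex cone generated by $T$ would give $z\in\Lambda$ with $\langle\psi,z\rangle<0$.

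## 4. THE MAIN ASSUMPTIONS

The hypotheses on the control object are those of [16].

**(A1)** $U_\partial$ is bounded and contains the limits of its weak-$*$ convergent sequences.

**(A2)** $\langle A(u,y),y\rangle/\|y\|\to+\infty$ as $\|y\|\to\infty$, uniformly for $u$ in bounded sets.

**(A3)** If $(u_k,y_k)\to(u,y)$, $A(u_k,y_k)\rightharpoonup d$ and $\limsup\langle A(u_k,y_k),y_k\rangle\le\langle d,y\rangle$, then $A(u,y)=d$.

**(A4)** If $x_k\to x$, then $F(x_k)\rightharpoonup F(x)$.

**(A5)** $K$ is weakly closed.

We do not assume hypothesis (A6) of [16], but we recall it for the counterexamples. Let $L(x)$ be the set of weak limits of $I(x_k)$ along sequences $x_k\to x$ in $\Xi\cap W$. As in [16, Example 4.7], a sequence of values without weakly convergent subsequences contributes nothing to $L(x)$. Condition (A6) requires that $I(x)\in\mathrm{Inf}$ if $L(x)$ meets $\mathrm{Inf}$, and that $I(x)$ be minimal in $\mathrm{cl}_wL(x)$ otherwise.

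In its place we use the following conditions.

**(B1)** For each $g\in Z^*$ there are $h\in\Lambda^*$ and $c\in\mathbb R$ with $|\langle g,I\rangle|\le\langle h,I\rangle+c$ on $W$.

**(B2)** Let $\zeta$ belong to the weak-$*$ closure of $I(W)$ in $Z^{**}$. If some $r\in Z$ satisfies $\zeta(\psi)\le\langle\psi,r\rangle$ for all $\psi\in\Lambda^*$, then $\zeta\in Z$.

**(B3)** If a net in $W$ satisfies $x_\alpha\to x$, $P(x_\alpha)\to0$ and $I(x_\alpha)\rightharpoonup\zeta$, then $(x,\xi)\in\mathcal G$ for some $\xi\le\zeta$.

Applying (B1) to $g\in\Lambda^\sharp$ gives $g+h\in\Lambda^\sharp_I$, so $\Lambda_I^\sharp\ne\emptyset$. The stability condition (B3) says that nothing is gained by vanishing violations of the constraint. It implies $\mathrm{GenSol}\subseteq\mathrm{Gen}$.

**Lemma 4.1.** *Under (A1)–(A5), $\overline\Xi$ is compact and metrizable, $P$ is finite and lower semicontinuous on it, and $\Xi=\{P=0\}$ is compact. The projection of $\mathcal G$ to $Z$ is $\mathcal C$.*

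*Proof.* On $\overline\Xi$ we have $\langle A(u,y),y\rangle\le\|f\|\|y\|$. By (A1) and (A2), $\overline\Xi$ lies in a product of closed balls, which is compact and metrizable. It is closed there by (A1), (A5) and (A3) with $d=f$.

By (A4), $P$ is a supremum of lower semicontinuous functions. Also $P(x)\le\mu(-\|F(x)\|)$. It vanishes exactly when $\langle\psi,F(x)\rangle\ge0$ for all $\psi\in\Lambda^*$, that is, on $\Xi$. The last assertion follows from the compactness of $\Xi$. ∎

We fix a metric $\rho$ for $\overline\Xi$.

**Lemma 4.2.** *Assume (A1)–(A5). Conditions (B1) and (B2) hold, and $\Lambda_I^\sharp=\Lambda^\sharp$, in each of these cases:*

*(a) $I(W)$ is relatively weakly compact;*

*(b) $Z$ is reflexive, $\Lambda$ is normal, and $\langle\psi,I\rangle$ is bounded below for each $\psi\in\Lambda^*$;*

*(c) $Z$ is a Banach lattice with order continuous norm, $\Lambda=Z_+$, and $I$ is bounded below.*

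*Condition (B3) holds in each of these cases:*

*(d) $W\subset\Xi$;*

*(e) $\lim_{s\uparrow0}\mu(s)>0$;*

*(f) $\langle\psi,I\rangle$ is lower semicontinuous on $\overline\Xi$ for each $\psi\in\Lambda^*\setminus\{0\}$.*

*Proof.* In (a), take $h=0$ and note that the weak-$*$ closure of $I(W)$ lies in $Z$.

In (b) and (c), write $g=\psi_1-\psi_2$ with $\psi_i\in\Lambda^*$ and $\langle\psi_i,I\rangle\ge-c$. Then $|\langle g,I\rangle|\le\langle\psi_1+\psi_2,I\rangle+2c$. Condition (B2) is trivial in (b). In (c), $\zeta$ lies between two elements of $Z$, and $Z$ is an order ideal in $Z^{**}$ (see [1]).

In (d) and (e), the net in (B3) is eventually in $\Xi$, so we take $\xi=\zeta$. In (f), we have $x\in\Xi$ and $I(x)\le\zeta$, so we take $\xi=I(x)$. ∎

## 5. EXISTENCE THEOREM

In this section we assume (A1)–(A5), (B1) and (B2).

**Lemma 5.1.** *There is $\kappa>0$ such that for each $g\in Z^*$ some $h\in\Lambda^*$ satisfies*

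$$\|h\|\le\kappa\|g\|,\qquad|\langle g,z\rangle|\le\langle h,z\rangle+\kappa\|g\|\quad\forall z\in\mathrm{cl}_wI(W).$$

*Proof.* Let $N_m$ be the set of $g$ for which some $h\in\Lambda^*$ with $\|h\|\le m$ satisfies $|\langle g,I\rangle|\le\langle h,I\rangle+m$ on $W$. This set is convex and symmetric. It is norm closed, because $h$ ranges over a weak-$*$ compact set.

By (B1) and Baire's theorem, some $N_m$ has an interior point. It therefore contains a closed ball of radius $\eta>0$ about zero. Take $\kappa=m/\eta$ and rescale. The inequality passes to the weak closure. ∎

**Lemma 5.2.** *Let $r\in Z$, and let a net $\{z_\alpha\}\subset\mathrm{cl}_wI(W)$ satisfy $\limsup\langle\psi,z_\alpha\rangle\le\langle\psi,r\rangle$ for all $\psi\in\Lambda^*$. Then a subnet converges weakly to some $\zeta\le r$. In particular, $\mathcal G_r$ is compact.*

*Proof.* Pass to a universal subnet. By Lemma 5.1,

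$$\limsup|\langle g,z_\alpha\rangle|\le\kappa(\|r\|+1)\|g\|\quad\forall g\in Z^*.$$

Hence $\zeta(g)=\lim\langle g,z_\alpha\rangle$ exists and defines an element of $Z^{**}$. By (B2), $\zeta\in Z$, and clearly $\zeta\le r$. Together with Lemma 4.1, this shows that every net in the closed set $\mathcal G_r$ has a convergent subnet. ∎

The net in this lemma need not be norm bounded. For $\lambda\in\Lambda^\sharp$ define

$$v_\lambda(r)=\inf\{\langle\lambda,\xi\rangle:(x,\xi)\in\mathcal G_r\},$$

with $\inf\emptyset=+\infty$. Let $M_\lambda(r)$ be the set of first components of the points of $\mathcal G_r$ at which the infimum is attained.

**Theorem 5.3.** *Assume (A1)–(A5), (B1) and (B2), and let $\lambda\in\Lambda^\sharp$. The value $v_\lambda(r)$ is finite exactly for $r\in\mathcal R$. It is then attained, and every minimizer $(x,\xi)$ has $\xi\in\mathrm{Inf}$. Moreover, $r\in\mathrm{Inf}$ if and only if $v_\lambda(r)=\langle\lambda,r\rangle$, and in that case $M_\lambda(r)=\{x:(x,r)\in\mathcal G\}$. Consequently,*

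$$\mathrm{Gen}=\bigcup_{r\in\mathcal R}M_\lambda(r)\neq\emptyset.\tag{5.1}$$

*Proof.* By Lemmas 4.1 and 5.2, $\mathcal G_r$ is compact, and it is nonempty exactly for $r\in\mathcal R$.

Let $(x,\xi)$ be a minimizer, and let $\xi'\in\mathcal C$ satisfy $\xi'\le\xi$. Then $(x',\xi')\in\mathcal G_r$ for some $x'$. Hence $\langle\lambda,\xi-\xi'\rangle\le0$, which gives $\xi'=\xi$.

If $v_\lambda(r)=\langle\lambda,r\rangle$, strict positivity forces $\xi=r$, so $r\in\mathrm{Inf}$. Conversely, if $r\in\mathrm{Inf}$, then $\mathcal G_r$ is nonempty and all its points have second component $r$. These facts give (5.1). ∎

## 6. UNBOUNDED OBJECTIVES AND THE PROBLEM OF THEIR SCALARIZATION

In this section we take $Y=K=\mathbb R$, $A(u,y)=y$, $f=0$ and $F=0$. Then (A2)–(A5) and (B3) hold, $P=0$, and we identify $\Xi=\overline\Xi$ with $U_\partial$.

**Example 6.1.** Let $Z=L^p(0,1)$, $1<p<\infty$, with its usual cone. Let $U_\partial\subset C[0,1]^*$ be the set of probability measures. The function

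$$\theta(u)=\iint|s-s'|\,du(s)\,du(s')$$

is continuous on $U_\partial$, takes values in $[0,1]$, and vanishes exactly at Dirac masses. Put $I(u)=\varrho+\theta(u)$ if $u$ has a density $\varrho\in L^p$. Otherwise let $I(u)$ be the constant function $3$.

Suppose that $u_\alpha\to u$ and $I(u_\alpha)\rightharpoonup\xi\ne3$. Then the $u_\alpha$ eventually have densities in $L^p$, and these converge weakly to $\xi-\theta(u)$. This function is therefore the density of $u$, and $\xi=I(u)$. Thus

$$(u,\xi)\in\mathcal G\ \Longrightarrow\ \xi\in\{I(u),3\}.$$

Lebesgue measure has value $4/3$, so $3\notin\mathrm{Inf}$. If $I(u)\ne3$, then $\int I(u)\le2$, so $3\not\le I(u)$. Hence (A6) holds, and no Dirac mass is a generalized solution. By Lemma 4.2(b) and Theorem 5.3, $\mathrm{Inf}$ is nonempty, and by the implication above all its points are attained.

Now take any $\lambda\in\Lambda^\sharp$. Put $m=\operatorname{ess\,inf}\lambda$ and $c=\int_0^1\lambda$, so that $c>0$ and $c\ge m$. Then $\langle\lambda,I\rangle\ge m+c\theta$ on $U_\partial$, and the same holds for its envelope.

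Normalized indicators of subsets of $\{\lambda<m+\eta\}$ with positive measure and diameter less than $\eta$ show that the infimum is $m$. Therefore $\operatorname{Argmin}\mathrm{sc}_w\langle\lambda,I\rangle$ is a nonempty set of Dirac masses. For every weight, the two sides of (1.1) are nonempty and disjoint.

Nonlinear scalarizations do not remove the difficulty if they are fixed in advance. They may even depend on a known admissible value $b$.

**Theorem 6.2.** *Let $Z$ be reflexive, let $\Lambda$ be normal without a bounded base, and let $b\in\Lambda\setminus\{0\}$. Let $\phi_n:\Lambda\to\mathbb R$ be arbitrary functions, each bounded below, and let $\delta_n>0$. Then there is a problem satisfying (A1)–(A6) and (B1)–(B3), with $b\in I(\Xi)\subset\Lambda$, such that*

$$w\text{-}\limsup_{n\to\infty}\ \big[\delta_n\text{-}\operatorname{Argmin}(\phi_n\circ I)\big]\not\subseteq\mathrm{Gen}.$$

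*Proof.* Fix $m\in\mathbb N$. Since there is no bounded base, the sets $\{\psi:\langle\psi,a\rangle<1/m\}$, with $a\in\Lambda$ and $\|a\|=m$, cover the unit ball of $\Lambda^*$. By weak-$*$ compactness, a finite set $E_m$ of such points $a$ suffices. List the points of $E_1,E_2,\dots$ as a sequence $\{a_k\}$. Then $\|a_k\|\to\infty$.

By (3.1), finitely many given functionals are dominated in absolute value on $\Lambda$ by one $h\in\Lambda^*$. Some $a\in E_m$ has $\langle h,a\rangle\le\|h\|/m$. Hence $0$ lies in the weak closure of $\{a_k\}$.

For $N\subset\mathbb N$, let $\mathcal P_N$ be the problem with $U=\mathbb R$ and

$$U_\partial=\{0,2\}\cup\{1/k:k\in N\},\qquad I(0)=2b,\quad I(2)=b,\quad I(1/k)=a_k.$$

Weakly convergent sequences are bounded, so $L(u)=\{I(u)\}$ for every $u$, and (A6) holds. Lemma 4.2(b) gives (B1) and (B2). In $\mathcal P_{\mathbb N}$ we have $\mathrm{Inf}=\{0\}$ and $\mathrm{Gen}=\{0\}$.

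Choose $\delta_n$-minimizers $u_n$ for $\mathcal P_{\mathbb N}$. If they have a nonzero cluster point, we are done. Otherwise $u_n\to0$. If $u_n=0$ infinitely often, then $0$ is infinitely often a $\delta_n$-minimizer for $\mathcal P_\emptyset$, where it is not a generalized solution.

In the remaining case, select $u_{n_j}=1/k_j$ with $\|a_{k_j}\|\ge4^j$, and put $N=\{k_j:j\in\mathbb N\}$. Each $u_{n_j}$ is still a $\delta_{n_j}$-minimizer for the smaller problem $\mathcal P_N$. So $0$ belongs to the upper limit for $\mathcal P_N$.

By (3.1) there are $h_j\in\Lambda^*$ with $\|h_j\|\le\kappa_0$ and $\langle h_j,a_{k_j}\rangle\ge4^j$. Then $h=\sum2^{-j}h_j$ satisfies $\langle h,a_{k_j}\rangle\ge2^j$. Thus in $\mathcal P_N$ a net tending to $0$ with weakly convergent values is eventually equal to $0$. The only point of $\mathcal G$ over $0$ is $(0,2b)$, and $2b\notin\mathrm{Inf}$. ∎

**Remark 6.3.** In $\mathcal P_{\mathbb N}$ no sequence of values tends weakly to $0$. Hence $\mathrm{GenSol}=\emptyset$, and no efficient value is attained. For $Z=L^p$ this shows that [16, Theorem 5.2] also needs an additional hypothesis. It is the reason for using the closure of the graph in Definition 3.1.

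## 7. GENERALIZED SOLUTIONS AND ADAPTED WEIGHTS

Throughout this section we assume (A1)–(A5) and (B1)–(B3).

**Definition 7.1.** *Let $\Gamma\subset\Lambda^*$ and $r\in Z$. A sequence $\{x_n\}\subset W$ is $(\Gamma,r)$-feasible if*

$$P(x_n)\to0,\qquad\limsup_{n\to\infty}\langle\psi,I(x_n)\rangle\le\langle\psi,r\rangle\quad\forall\psi\in\Gamma.$$

*Let $\lambda\in\Lambda_I^\sharp$ and let $T$ be a test sequence. The pair $(\lambda,T)$ is adapted if the following holds for every $r\in Z$. Whenever $x_n\to x$ is $(T,r)$-feasible and $\ell=\limsup\langle\lambda,I(x_n)\rangle<\infty$, there is $\xi$ with $(x,\xi)\in\mathcal G_r$ and $\langle\lambda,\xi\rangle\le\ell$.*

Lemma 5.2 uses all positive functionals. We first reduce them to countably many, simultaneously for all $x$ and $r$.

**Lemma 7.2.** *One can assign a countable set $D(\Phi)\subset\Lambda^*$ to each finite set $\Phi\subset\Lambda^*$ so that the following holds. Let $\emptyset\ne\Gamma\subset\Lambda^*$ contain $D(\Phi)$ for every finite $\Phi\subset\Gamma$. If $x_n\to x$ is $(\Gamma,r)$-feasible, then there is $\xi$ with $(x,\xi)\in\mathcal G_r$ and*

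$$\langle\psi,\xi\rangle\le\limsup_{n\to\infty}\langle\psi,I(x_n)\rangle\quad\forall\psi\in\Gamma.$$

*Proof.* Fix $\Phi$. With the norm topology on $Z$, the space $\overline\Xi\times Z\times\mathbb R^\Phi$ is separable and metrizable. Call a point $(x,r,c)$ of it *attainable* if there is $\xi$ with $(x,\xi)\in\mathcal G_r$ and $\langle\varphi,\xi\rangle\le c_\varphi$ for all $\varphi\in\Phi$. For finite $\Psi\subset\Lambda^*$ put

$$\Delta_\Psi(x,r,c)=\inf_{x'\in W}\Big[\rho(x',x)+P(x')+\sum_{\psi\in\Psi}\langle\psi,I(x')-r\rangle_++\sum_{\varphi\in\Phi}\big(\langle\varphi,I(x')\rangle-c_\varphi\big)_+\Big].$$

This is an infimum of nonnegative functions with a common Lipschitz constant, so it is continuous.

Suppose that $\Delta_\Psi(x,r,c)=0$ for every $\Psi$. For each $\alpha=(\Psi,m)$ choose $x_\alpha\in W$ at which the bracket is less than $1/m$. Order these indices by inclusion of $\Psi$ and by the size of $m$. Then $x_\alpha\to x$ and $P(x_\alpha)\to0$, and Lemma 5.2 applies to $I(x_\alpha)$. A subnet of the values converges weakly to some $\zeta\le r$ with $\langle\varphi,\zeta\rangle\le c_\varphi$ for $\varphi\in\Phi$. By (B3), $(x,r,c)$ is attainable.

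Thus the open sets $\{\Delta_\Psi>0\}$ cover the set of nonattainable points. By the Lindelöf property, countably many of them cover it. Let $D(\Phi)$ be the union of the corresponding sets $\Psi$.

Now let $\Gamma$ and $\{x_n\}$ be as in the statement. Take a finite $\Phi\subset\Gamma$ and real numbers $c_\varphi\ge\limsup\langle\varphi,I(x_n)\rangle$. Inserting $x'=x_n$ shows that $\Delta_\Psi(x,r,c)=0$ for every finite $\Psi\subset D(\Phi)$. Hence $(x,r,c)$ is attainable.

It follows that the sets

$$\{\xi:(x,\xi)\in\mathcal G_r,\ \langle\psi,\xi\rangle\le s\},\qquad\psi\in\Gamma,\quad s\in\mathbb R,\quad s\ge\limsup\langle\psi,I(x_n)\rangle,$$

have the finite intersection property. They are weakly compact by Lemma 5.2, so they have a common point. ∎

Next we reduce the countable family to prescribed tests and a single further functional.

**Lemma 7.3.** *Let $T$ be a dense test sequence and let $\lambda^*\in\Lambda^*$. There is $\lambda_0\in\Lambda^*$, with $\|\lambda_0\|\le2$ and $\langle\lambda_0,I\rangle\ge-2$, that has the following property. If $r\in Z$, $x_n\to x$ is $(T,r)$-feasible and $\sup_n\langle\lambda_0,I(x_n)\rangle<\infty$, then there is $\xi$ with $(x,\xi)\in\mathcal G_r$ and*

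$$\langle\lambda^*+t\lambda_0,\xi\rangle\le\limsup_{n\to\infty}\langle\lambda^*+t\lambda_0,I(x_n)\rangle\quad\forall t\ge0.\tag{7.1}$$

*Proof.* For each $\psi\in\Lambda^*$ and $j\in\mathbb N$, choose a finite nonnegative combination $\sigma_{\psi,j}$ of the tests with $\|\psi-\sigma_{\psi,j}\|\le4^{-j}/\kappa$. Lemma 5.1 gives $h_{\psi,j}\in\Lambda^*$ with $\|h_{\psi,j}\|\le4^{-j}$ and

$$|\langle\psi-\sigma_{\psi,j},z\rangle|\le\langle h_{\psi,j},z\rangle+4^{-j}\quad\forall z\in\mathrm{cl}_wI(W).\tag{7.2}$$

Put $\Gamma_0=\{\lambda^*\}$. Obtain $\Gamma_{m+1}$ from $\Gamma_m$ by adding all sets $D(\Phi)$ with $\Phi\subset\Gamma_m$ finite, and all $h_{\psi,j}$ with $\psi\in\Gamma_m$ and $j\in\mathbb N$. The union $\Gamma$ is countable and closed under both operations.

List $\Gamma$ as $\psi_1,\psi_2,\dots$, with repetitions if necessary, and write $\sigma_{ij}=\sigma_{\psi_i,j}$ and $h_{ij}=h_{\psi_i,j}$. Define

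$$\lambda_0=\sum_{j=1}^\infty\sum_{i=1}^j2^jh_{ij}.$$

Since $\sum_j j2^{-j}=2$, the series converges in norm, $\|\lambda_0\|\le2$, and

$$\langle\lambda_0,z\rangle+2=\sum_{j=1}^\infty\sum_{i=1}^j2^j\big(\langle h_{ij},z\rangle+4^{-j}\big).\tag{7.3}$$

By (7.2), every term is nonnegative on $\mathrm{cl}_wI(W)$. On that set we therefore have $\langle\lambda_0,z\rangle\ge-2$ and

$$|\langle\psi_i-\sigma_{ij},z\rangle|\le2^{-j}\big(\langle\lambda_0,z\rangle+2\big)\qquad(j\ge i).\tag{7.4}$$

Let $\{x_n\}$ be as in the statement. Put $z_n=I(x_n)$ and $B=\sup_n\langle\lambda_0,z_n\rangle$. By (7.4) and $(T,r)$-feasibility,

$$\limsup_n\langle\psi_i,z_n\rangle\le\langle\sigma_{ij},r\rangle+2^{-j}(B+2)\qquad(j\ge i).$$

Letting $j\to\infty$ shows that $\{x_n\}$ is $(\Gamma,r)$-feasible.

Pass to a subsequence along which $\langle\lambda_0,z_n\rangle$ converges and each $\langle\psi_i,z_n\rangle$ converges in $[-\infty,\infty)$. Lemma 7.2, applied to this subsequence, gives $(x,\xi)\in\mathcal G_r$ with $\langle\psi,\xi\rangle\le\lim\langle\psi,z_n\rangle$ for all $\psi\in\Gamma$.

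This inequality holds for $\lambda^*$ and for every $h_{ij}$, because they belong to $\Gamma$. Fatou's lemma for the series (7.3) then yields $\langle\lambda_0,\xi\rangle\le\lim\langle\lambda_0,z_n\rangle$. Combining the inequalities for $\lambda^*$ and $\lambda_0$ gives (7.1). ∎

The passage to the limit is standard, and we record it in the form we need.

**Lemma 7.4.** *Let $\lambda\in\Lambda^\sharp$ and $r\in Z$. Let $H_n:\overline\Xi\to(-\infty,+\infty]$ be a nondecreasing sequence of proper lower semicontinuous functions with these two properties:*

*(α) $H_n(x)\le\langle\lambda,\xi\rangle$ for all $(x,\xi)\in\mathcal G_r$;*

*(β) if $n_j\uparrow\infty$, $x_j\to x$ and $\limsup H_{n_j}(x_j)\le\ell<\infty$, then there is $\xi$ with $(x,\xi)\in\mathcal G_r$ and $\langle\lambda,\xi\rangle\le\ell$.*

*Then $\min H_n\uparrow v_\lambda(r)$. If $r\in\mathcal R$ and $0\le\delta_n\to0$, then*

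$$\emptyset\ne w\text{-}\limsup\big[\delta_n\text{-}\operatorname{Argmin}H_n\big]\subseteq M_\lambda(r),$$

*with equality when $\delta_n\ge v_\lambda(r)-\min H_n$ for all $n$.*

*Proof.* Let $\ell=\lim\min H_n$. By (α), $\ell\le v_\lambda(r)$, which settles the case $\ell=\infty$.

Let $\ell<\infty$. The upper limit is nonempty by sequential compactness. For any point $x$ in it, (β) gives $(x,\xi)\in\mathcal G_r$ with

$$v_\lambda(r)\le\langle\lambda,\xi\rangle\le\ell\le v_\lambda(r).$$

Hence $\ell=v_\lambda(r)$ and $x\in M_\lambda(r)$. Finally, $H_n\le v_\lambda(r)$ on $M_\lambda(r)$ by (α), which gives the asserted equality. ∎

Fix $\varepsilon_n\downarrow0$. For $\lambda\in\Lambda_I^\sharp$ and a test sequence $T$, define $J_{n,r}$ on $\overline\Xi$ by (1.2), and put

$$\widetilde J_{n,r}=\mathrm{sc}_wJ_{n,r},\qquad m_n(r)=\inf J_{n,r}=\min\widetilde J_{n,r}.$$

A sequence $\{x_n\}\subset W$ is called *$r$-minimizing* if $J_{n,r}(x_n)-m_n(r)\to0$. This notion does not involve the envelope. The following theorem is the main result of the paper.

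**Theorem 7.5.** *Let $Y$ and $Z$ be separable, let problem (2.1) be regular, and assume (A1)–(A5) and (B1)–(B3). Let $\lambda^*\in\Lambda_I^\sharp$.*

*(I) There is a test sequence $T$ such that $(\lambda^*,T)$ is adapted.*

*(II) For every dense test sequence $T$ there is $\lambda_0\in\Lambda^*$ such that $(\lambda^*+t\lambda_0,T)$ is adapted for all $t>0$. If $Z$ is reflexive, this applies to every test sequence.*

*Every adapted pair $(\lambda,T)$ has the following properties.*

*(i) For each $r\in Z$, $m_n(r)\uparrow v_\lambda(r)$. Thus $r\in\mathcal R$ if and only if $\{m_n(r)\}$ is bounded, and $r\in\mathrm{Inf}$ if and only if $m_n(r)\to\langle\lambda,r\rangle$.*

*(ii) If $r\in\mathcal R$ and $0\le\delta_n\to0$, then*

$$\emptyset\neq w\text{-}\limsup_{n\to\infty}\big[\delta_n\text{-}\operatorname{Argmin}\widetilde J_{n,r}\big]\subseteq M_\lambda(r)\subseteq\mathrm{Gen}.$$

*(iii) With the vanishing tolerances $\delta_n(r)=v_\lambda(r)-m_n(r)$,*

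$$\mathrm{Gen}=\bigcup_{r\in\mathcal R}\ w\text{-}\limsup_{n\to\infty}\big[\delta_n(r)\text{-}\operatorname{Argmin}\widetilde J_{n,r}\big].$$

*(iv) A pair belongs to $\mathrm{Gen}$ if and only if it is the limit of an $r$-minimizing sequence for some $r\in\mathcal R$. It belongs to $\mathrm{GenSol}$ if and only if it is the limit of such a sequence with weakly convergent values $I(x_n)$.*

*Proof.* For (I), start from $\lambda^*$ and any test sequence, and close this set under $\Phi\mapsto D(\Phi)$ in countably many steps. List the resulting countable set as $T$. It is a test sequence, and Lemma 7.2 shows that $(\lambda^*,T)$ is adapted.

For (II), take $\lambda_0$ from Lemma 7.3. Then $\lambda^*+t\lambda_0\in\Lambda_I^\sharp$. Since $\langle\lambda^*,I\rangle$ is bounded below and $t>0$, an upper bound for $\langle\lambda^*+t\lambda_0,I(x_n)\rangle$ gives one for $\langle\lambda_0,I(x_n)\rangle$. So (7.1) shows that the pair is adapted.

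Now let $(\lambda,T)$ be adapted, and put $\gamma=\inf_W\langle\lambda,I\rangle$. The functions $\widetilde J_{n,r}\ge\gamma$ are proper, lower semicontinuous and nondecreasing in $n$. We check (α) and (β).

If $(x,\xi)\in\mathcal G_r$, take a net $x_\alpha\to x$ in $\Xi\cap W$ with $I(x_\alpha)\rightharpoonup\xi$. Only finitely many functionals of $I$ occur in (1.2), and $\xi\le r$. Hence $J_{n,r}(x_\alpha)\to\langle\lambda,\xi\rangle$, which proves (α).

For (β), choose $x_j'$ with $\rho(x_j',x_j)<1/j$ and $J_{n_j,r}(x_j')\le\widetilde J_{n_j,r}(x_j)+1/j$. For large $j$ we have $x_j'\in W$ and

$$P(x_j')+\max_{k\le n_j}\langle\tau_k,I(x_j')-r\rangle_+\le\varepsilon_{n_j}(\ell+1-\gamma).\tag{7.5}$$

Thus $x_j'\to x$ is $(T,r)$-feasible, and $\limsup\langle\lambda,I(x_j')\rangle\le\ell$. Adaptedness gives (β). Lemma 7.4 and Theorem 5.3 now prove (i)–(iii).

It remains to prove (iv). Since $\widetilde J_{n,r}\le J_{n,r}$, the limit of an $r$-minimizing sequence lies in $\mathrm{Gen}$ by (ii). Conversely, let $x\in\mathrm{Gen}$. Then $x\in M_\lambda(r)$ for some $r\in\mathcal R$. By (α) there are $x_n$ with $\rho(x_n,x)<1/n$ and $J_{n,r}(x_n)\le v_\lambda(r)+1/n$. This sequence is $r$-minimizing by (i).

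Suppose that $r\in\mathcal R$, that $x_n\to x$ is $r$-minimizing, and that $I(x_n)\rightharpoonup\zeta$. As in (7.5), the sequence is $(T,r)$-feasible. Hence $\zeta\le r$, and also $\langle\lambda,\zeta\rangle\le v_\lambda(r)$. By (B3) there is $\xi\le\zeta$ with $(x,\xi)\in\mathcal G_r$, so

$$v_\lambda(r)\le\langle\lambda,\xi\rangle\le\langle\lambda,\zeta\rangle\le v_\lambda(r).$$

Therefore $\zeta=\xi$. By Theorem 5.3 this point lies in $\mathrm{Inf}$, so $x\in\mathrm{GenSol}$.

Finally, let $x\in\mathrm{GenSol}$, with $\{x_k\}$ and $\xi$ as in Definition 3.1. For each $n$ we have $J_{n,\xi}(x_k)\to\langle\lambda,\xi\rangle=v_\lambda(\xi)$ as $k\to\infty$. Choose $k_n\uparrow\infty$ with $J_{n,\xi}(x_{k_n})\le v_\lambda(\xi)+1/n$. Then $\{x_{k_n}\}$ is $\xi$-minimizing and has weakly convergent values. ∎

Taking $\delta_n=0$ and $r\in\mathrm{Inf}$ in (ii) shows that exact minimizers already produce a generalized solution with any prescribed efficient value.

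By Theorem 6.2, applied to (1.2) with $r=b$, no pair $(\lambda,T)$ is adapted to all problems in $L^p(0,1)$, $1<p<\infty$. The unknown functional $\lambda_0$ can, however, be replaced by a supremum.

**Theorem 7.6.** *Under the assumptions of Theorem 7.5, let $\lambda\in\Lambda_I^\sharp$ be any weight and $T$ any dense test sequence. Put*

$$\widehat J_{n,r}=\sup_{\psi\in\Lambda^*,\ \|\psi\|\le1}\mathrm{sc}_w\big[J_{n,r}+\langle\psi,I-r\rangle_+\big].$$

*Then (i)–(iii) hold with $\widehat J_{n,r}$ in place of $\widetilde J_{n,r}$ and with $m_n(r)=\min\widehat J_{n,r}$.*

*Proof.* These functions are lower semicontinuous, nondecreasing in $n$, and finite on $W$. The proof of (α) above applies for each $\psi$.

For (β), take $\lambda_0$ from Lemma 7.3 with $\lambda^*=\lambda$, and use the term $\psi=\lambda_0/2$ of the supremum. As before, we find $x_j'\to x$ with

$$\limsup_j\Big[J_{n_j,r}(x_j')+\tfrac12\langle\lambda_0,I(x_j')-r\rangle_+\Big]\le\ell.$$

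After finitely many terms are discarded, this sequence is $(T,r)$-feasible and $\langle\lambda_0,I(x_j')\rangle$ is bounded above. Also $\limsup\langle\lambda,I(x_j')\rangle\le\ell$. Now (7.1) with $t=0$ gives (β), and Lemma 7.4 and Theorem 5.3 apply. ∎

In general the supremum cannot be moved inside the envelope, since Theorem 6.2 would then apply.

**Remark 7.7.** Suppose that $\lambda\in\Lambda^\sharp$ and that the sets $\{z\in I(W):\langle\lambda,z\rangle\le c\}$ are relatively weakly compact. Then $(\lambda,T)$ is adapted for every test sequence: extract a weakly convergent subsequence of values and apply (B3).

In this case one may also omit the tests from (1.2) and replace $\mathcal G_r$ by $\mathcal G$. The proofs of (ii) and (iv) then show that cluster points of minimizers lie in $\mathrm{GenSol}$. If $P$ is continuous or $W\subset\Xi$, this is (1.1), without (A6).

The compactness condition holds when $Z$ is reflexive, $I$ is bounded below and $\langle\lambda,z\rangle\ge\|z\|$ on $\Lambda$. Thus the absence of a bounded base is necessary in Theorem 6.2.

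**Remark 7.8.** For nonseparable $Y$ and $Z$, and any $\lambda\in\Lambda_I^\sharp$, assertions (i)–(iii) still hold for the functions

$$H_n=\sup\big\{\mathrm{sc}_wJ_{n,r}:\ \tau_1,\dots,\tau_n\in\Lambda^*,\ \|\tau_k\|\le1\big\},$$

with $m_n(r)=\min H_n$. Indeed, the product of balls in Lemma 4.1 is homeomorphic to a weakly compact subset of $\ell^2\times Y$. By the Eberlein–Šmulian theorem it is sequentially compact, and its sequentially closed subsets are closed. So Lemma 4.1 (except metrizability), Section 5 and Lemma 7.4 remain valid. Property (α) is proved as before.

Under the hypothesis of (β), monotonicity and semicontinuity give $H_n(x)\le\ell$ for all $n$. Take a neighborhood of $x$, a finite set $\Psi$ of tests in the unit ball of $\Lambda^*$, and $n\ge|\Psi|$. The neighborhood contains a point where the corresponding $J_{n,r}$ is at most $\ell+1/n$. These points form a net to which Lemma 5.2 and (B3) apply, and (β) follows.

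## 8. APPLICATION AND FINAL REMARKS

Let $\Omega=(0,1)^3$, $\beta>0$ and $y_d\in L^\infty(\Omega)$. Consider the control object

$$-\Delta y=u,\qquad y\in H_0^1(\Omega),\qquad\|u\|_{L^2(\Omega)}\le1,\qquad y\le\beta\ \text{ in }\Omega.$$

We minimize the double-well cost

$$I(u,y)=(u^2-1)^2+(y-y_d)^2$$

in the pointwise order of $Z=L^2(\Omega)$, with $I=+\infty$ when this function is not in $L^2(\Omega)$. Take $U=L^2(\Omega)$, $Y=K=H_0^1(\Omega)$, $A(u,y)=-\Delta y-u$, $f=0$ and $F(u,y)=\beta-y$. Then (A1)–(A5) hold, and $(0,0)\in\Xi\cap W$. By $H^2$-regularity on convex domains, $u\mapsto y$ is compact from $L^2(\Omega)$ to $C(\overline\Omega)$.

The admissible image is unbounded, because every nonpositive control in the unit ball is admissible. Condition (A6) fails. Indeed, weakly null controls with values $\pm1$ are eventually admissible, and their costs tend to $y_d^2$, whereas $I(0,0)=1+y_d^2$.

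Lemma 4.2(b) gives (B1) and (B2). For a net as in (B3), the states converge uniformly to a state $y\le\beta$. Hence

$$s_\alpha=\beta/\max\{\beta,\ \max y_\alpha\}\to1,$$

and the pairs $s_\alpha x_\alpha\in\Xi\cap W$ tend to $x$. Differentiation in $s$ gives, for $x'\in W$, the pointwise bound

$$|I(sx')-I(x')|\le C(1-s)\big(1+I(x')\big),\qquad0\le s\le1,$$

where $C$ depends only on $\|y_d\|_\infty$. Testing it with nonnegative functions shows that $I(s_\alpha x_\alpha)\rightharpoonup\zeta$. So (B3) holds with $\xi=\zeta$.

Let $Q_1,Q_2,\dots$ be the dyadic subcubes of $\Omega$. Their indicators form a test sequence. Take $\mu(s)=(-s)_+$. Theorem 7.5 gives one nonnegative $\lambda_0\in L^2(\Omega)$ with the following property. For each $t>0$, the generalized solutions are exactly the limits of $r$-minimizing sequences, $r\in\mathcal R$, for

$$\int_\Omega(1+t\lambda_0)\,I(u,y)+\frac1{\varepsilon_n}\Big[\|(y-\beta)_+\|_{L^2(\Omega)}+\max_{k\le n}\Big(\int_{Q_k}\big(I(u,y)-r\big)\Big)_+\Big].$$

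These scalar problems are constrained only by the state equation and the control bound.

Condition (B3) cannot simply be omitted, even for $Z=\mathbb R$. Take $\overline\Xi=[-1,1]$, $F(u)=u$ and $\mu(s)=(-s)_+$. Let $I(u)=-1$ for $u<0$ and $I(u)=1-u$ for $u\ge0$. For every $r\ge0$ the relaxed penalized problems are minimized at $0$, while $\mathrm{Gen}=\{1\}$.

Without (B3), the proofs in Sections 5 and 7 remain valid after one change of definitions. Replace $\mathcal G$ by

$$\bigcap_{s>0}\mathrm{cl}\{(x,I(x)):x\in W,\ P(x)\le s\},$$

and $\mathcal C$ by its projection to $Z$. Condition (B3) holds for this set by construction. The method then finds exactly the generalized solutions of the problem with asymptotically satisfied constraints, in the spirit of Warga's approximate solutions [18].

Finally, the results are qualitative. The proof gives no algorithm for finding $\lambda_0$ and no rate for the tolerances $\delta_n(r)$.
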